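# Trained ReLU Networks as Small Circuits Driven by Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with fixed weights applies a random affine function to a Gaussian input. The law of this function is known exactly, but the formula has a term for every activation pattern and an integration variable for every neuron. We prove that a bounded number of neurons is enough. Consider any network of bounded depth and bounded spectral norms whose pre-activations do not accumulate at zero. It is $\varepsilon$-close to a *core*: a network on $K$ of its own neurons, in which all other neurons are replaced by linear connections and Gaussian noise. The number $K$ depends on neither the width nor the input dimension, and the weights need not be random or incoherent. The core reproduces the output, the Jacobian, the response to all perturbations of bounded norm, and the joint behavior at correlated inputs. In particular, the output and singular value distributions reduce to orthant probabilities in bounded dimension. Neither the norm bound nor the condition at zero can be dropped, although the latter is unnecessary for smooth activations.

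## 1 Introduction

Many questions about a trained network concern its response to a random input: how the output is distributed, how large the Jacobian is, and how often a small perturbation changes the decision. For ReLU networks with Gaussian mixture inputs, Chaudhari and Moura [1] answered the first two exactly in terms of Gaussian orthant probabilities. Since their formulas involve every activation pattern, they also proposed a heuristic search for a few patterns that carry most of the probability. In a wide network, no such patterns need exist.

The tractable alternative is to treat hidden representations as Gaussian [2–4], which can be badly wrong. Gaussian descriptions and their corrections can be justified when the *weights* are random [5–7], but those arguments do not apply to arbitrary trained weights. For fixed weights, Goldt et al. [8] proved a central limit theorem for one layer under weak-correlation conditions. We address the general question:

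*Does a deep, wide network with arbitrary weights, viewed as a random function, have a description whose size does not grow with the network?*

We show that it does, under a norm bound and a non-degeneracy condition. Our contributions are the following.

- We prove a regularity theorem (Theorem 1). The network is close to a small network on its own neurons, driven by a Gaussian vector, or by a Gaussian process when there are several inputs. The approximation is uniform over bounded input perturbations and bounded interventions on the retained neurons.
- We deduce that the formulas of [1] can be applied in a dimension independent of the width, and that the Jacobian singular values essentially take a bounded number of values. Worst-case losses and the effect of resampling sensitive features reduce to the same dimension.
- We show that the theorem fails if either hypothesis is removed.

The result is structural. Our bound on the size of the core is doubly exponential in a power of $1/\varepsilon$. Its parameters are defined by expectations, which we do not claim to compute without sampling.

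## 2 Background

Let $f:\mathbb R^n\to\mathbb R^m$ be a ReLU network with $L$ layers. We number its $N$ neurons and write $\ell(j)$ for the layer of neuron $j$. Layer $L$ consists of the $m$ outputs, and the other neurons are hidden. The vector of all pre-activations solves
$$h=W\,\mathrm{relu}(h)+Vx+b,\qquad W_{ij}=0\ \text{ unless }\ \ell(j)<\ell(i),\tag{1}$$
and $f(x)$ lists its output coordinates. This form allows convolutions and skip connections.

We take $x\sim\mathcal N(0,I_n)$. Any other mean and covariance can be absorbed into $b$ and $V$, and a Gaussian mixture is treated one component at a time. We assume $n\ge N$, appending coordinates that $f$ ignores if necessary.

*Example.* Let $f(x)=\mathrm{relu}(x_1)+n^{-1/2}\sum_{j=2}^n\mathrm{relu}(x_j)$. All $2^n$ activation patterns are equally likely, so no short list of affine functions covers the input distribution. Yet $f(x)$ is close in law to $\mathrm{relu}(g_1)+g_0$ for a Gaussian pair $(g_0,g_1)$, and $\|\nabla f\|^2$ is close to $1/2$ or $3/2$. One neuron matters individually and the rest act as noise.

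A deep network poses three further difficulties. Small weights in consecutive layers can combine into a strong connection. The sensitivity of the output to a neuron is itself random. Finally, the discarded neurons may depend nonlinearly on the retained ones.

**Definition 1.** Let $B,\rho\ge1$. The network is *regular* if

- **(R1)** $\|W\|\le B$ and $\|V\|\le B$ in spectral norm;
- **(R2)** $P(|h_j|\le t)\le\rho t$ for every hidden neuron $j$ and all $t>0$.

For a feed-forward network, (R1) bounds the spectral norm of each layer. Condition (R2) plays the role of the bounded bias density in [9]. It places no restriction on the weights.

**Lemma 1.** *For any network and any $\tau>0$, each bias can be moved by at most $\tau$ so that (R2) holds with $\rho=6/\tau$.*

*Proof.* Treat the neurons in order of layer. Changing $b_j$ translates $h_j$ and does not affect earlier neurons. By the Vitali covering lemma, the set of $s$ such that $P(|h_j-s|\le t)>\rho t$ for some $t$ has outer measure at most $10/\rho<2\tau$. Subtract from $b_j$ a point of $[-\tau,\tau]$ outside this set. ∎

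The adjusted network is of course a different function, and our results then apply to it.

Throughout, $C$ depends only on $(L,B,\rho)$ and $a\ge1$ only on $L$. Both may increase from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_F$ for the Frobenius norm. Gradients are row vectors, and a single neuron or set subscript on a matrix selects rows.

For a diagonal *gate matrix* $D$ with entries in $[0,1]$, put
$$R(D)=(I-WD)^{-1}=\sum_{s<L}(WD)^s,\qquad M(D)=R(D)W.$$
Both have norm at most $C$, and $R(D)=I+M(D)D$. The entry $M(D)_{ij}$ vanishes unless $\ell(j)<\ell(i)$, and it depends only on the gates strictly between these two layers. The resolvent identity gives
$$R(D)-R(D')=M(D)\,(D-D')\,R(D').\tag{2}$$
Let $z_j=\mathbf 1\{h_j>0\}$, $Z=\mathrm{diag}(z)$, $R=R(Z)$ and $M=M(Z)$. Almost surely $\nabla h=RV$. The entry $M_{ij}$ is the derivative of $h_i$ with respect to the output of neuron $j$.

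We use two standard facts. The first is the Gaussian Poincaré inequality [10]: for Lipschitz $F$ and $q\ge2$,
$$\|F-\mathbb EF\|_q\le C_q\big\|\,\|\nabla F\|\,\big\|_q,\qquad C_2=1.\tag{3}$$

For the second, let $X_t$ be a Brownian motion and let $\mathbb E_t$ denote conditional expectation given its path up to time $t$. Suppose $\tilde H_t$ is progressively measurable and $\Gamma_t=\tilde H_t\tilde H_t^\top$ is deterministic, continuous and positive definite. By Lévy's characterization, $G_t=\int_0^t\tilde H_s\,dX_s$ is Gaussian with covariance $\int_0^t\Gamma_s\,ds$, and its increments are independent of the past. Itô's formula for $\mathbb E_t\psi(G_1)$ then gives, for every Lipschitz $\psi$,
$$\psi(G_1)=\mathbb E\psi(G_1)+\int_0^1\mathbb E_t[\nabla\psi(G_1)]\,\tilde H_t\,dX_t.\tag{4}$$

## 3 ReLU Networks as Gaussian Cores

**Definition 2.** A *core* consists of a set $S$ of neurons containing the outputs, a matrix $A\in\mathbb R^{S\times S}$ with $A_{ij}=0$ unless $\ell(j)<\ell(i)$, a vector $\mu\in\mathbb R^S$, and positive definite matrices $\Sigma,\Gamma\in\mathbb R^{S\times S}$. For $g\in\mathbb R^S$, let $\tilde h(g)$ solve
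$$\tilde h=A\,\mathrm{relu}(\tilde h)+g,$$
and let $\varphi(g)$ list its output coordinates.

The law $\mathcal N(\mu,\Sigma)$ of $g$ describes the noise that drives the core. The matrix $\Gamma$ describes how that noise responds to input perturbations. For $\delta\in\mathbb R^S$, we write $f(x;\delta)$ for the output of the original network when $\delta_j$ is added to $b_j$ for each $j\in S$.

**Theorem 1.** *Let $f$ be regular, and let $\varepsilon\in(0,1)$, $r\ge1$ and $p\in\mathbb N$. There is a core with $\|A\|,\|\Sigma\|,\|\Gamma\|\le C$ and*
$$|S|\le K:=(2p)^{\exp\left(C(mr/\varepsilon)^a\right)},$$
*together with a measurable map $Q:\mathbb R^n\to\mathbb R^{S\times n}$ satisfying $Q(x)Q(x)^\top=\Gamma$, with the following property.*

*Any jointly Gaussian inputs $x^1,\dots,x^p$, each with law $\mathcal N(0,I_n)$, can be coupled with jointly Gaussian vectors $g^1,\dots,g^p$, each with law $\mathcal N(\mu,\Sigma)$, so that every pair $(x,g)=(x^c,g^c)$ satisfies*
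$$\mathbb E\sup_{\|\Delta\|,\|\delta\|\le r}\big\|f(x+\Delta;\delta)-\varphi\big(g+Q(x)\Delta+\delta\big)\big\|+\mathbb E\big\|\nabla f(x)-\nabla\varphi(g)\,Q(x)\big\|_F\le\varepsilon.\tag{5}$$
*For $c\ne c'$, the covariance of $g^c$ and $g^{c'}$ depends only on that of $x^c$ and $x^{c'}$.*

Thus, where random weights produce a Gaussian process [5], arbitrary weights produce a small network on top of a Gaussian process. The supremum over $\delta$ says that the neurons of the core stand for actual neurons: intervening on them has the same effect in both networks, in the spirit of causal abstraction [11]. The supremum over $\Delta$ is a counterpart of the local linearity of random networks [12].

The theorem differs from compression results [13, 14], which replace $f$ by a smaller network on the same input. That is impossible here with a bounded number of neurons. By the Hermite expansion, $K$ linear forms explain only $O(K/n)$ of the variance of $\sum_j|x_j|/\sqrt n$. Accordingly, $g$ is not a linear function of $x$.

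The closest earlier results are junta and regularity theorems for Boolean functions and polynomials [15, 16], and especially the decomposition of De and Servedio [17]. The latter approximates a low-degree Gaussian polynomial by a function of boundedly many nearly Gaussian polynomials. Applied to a polynomial approximation of $f$, it produces variables unrelated to the neurons. It also gives no control of worst-case perturbations, and Section 5 shows that (5) is false for general Lipschitz functions.

The proof builds a core on any prescribed set $S$. Its error is governed by an intermediate group of neurons $T\setminus S$, which are neither retained nor weak enough to count as noise. We then choose $S$ so that this group has little influence.

### 3.1 Influence of individual neurons

Let $\chi(t)=\min(1,\max(0,t))$. For a set $T$ of neurons and $\eta\in(0,1]$, define
$$D^{T,\eta}=\mathrm{diag}\big(\mathbf 1\{j\notin T\}\,\chi(h_j/\eta)\big).$$
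These gates are closed on $T$ and smoothed elsewhere. Off $T$, they differ from $z_j$ only when $|h_j|\le\eta$. Almost everywhere, the $j$th gate has gradient $\lambda_j\nabla h_j$, where $|\lambda_j|\le1/\eta$ and $\lambda_j=0$ on $T$. Writing $\hat R=R(D^{T,\eta})$ and $\hat M=M(D^{T,\eta})$, identity (2) gives the directional derivatives
$$\partial_v\hat R=\hat M\,\mathrm{diag}(\lambda_j\partial_vh_j)\,\hat R,\qquad \partial_v\hat M=\hat M\,\mathrm{diag}(\lambda_j\partial_vh_j)\,\hat M.\tag{6}$$

**Lemma 2.** *For every $T$, $\eta$ and $i$, we have $\sum_j\|\hat M_{ij}\|_4^2\le C\eta^{-2L}$.*

*Proof.* By (6) and $\|\nabla h\|\le C$,
$$\|\nabla\hat M_{ij}\|^2\le C\eta^{-2}\sum_k\hat M_{ik}^2\hat M_{kj}^2 .$$
For $q\ge2$, we apply (3), then the Minkowski and Cauchy–Schwarz inequalities. With constants now also depending on $q$,
$$\|\hat M_{ij}\|_q^2\le2(\mathbb E\hat M_{ij})^2+C_q\eta^{-2}\sum_k\|\hat M_{ik}\|_{2q}^2\|\hat M_{kj}\|_{2q}^2 .$$
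Let $\Phi(d,q)$ be the maximum over $i$ of $\sum_j\|\hat M_{ij}\|_q^2$, where $j$ ranges over layer $\ell(i)-d$. The rows of $\mathbb E\hat M$ have norm at most $C$, so
$$\Phi(d,q)\le C+C_q\eta^{-2}\sum_{0<d'<d}\Phi(d',2q)\,\Phi(d-d',2q).$$
Induction on $d$ gives $\Phi(d,q)\le C_q\eta^{-2(d-1)}$ for all $q\geq 2$. Take $q=4$ and sum over $d<L$. ∎

The next lemma says that the random sensitivities cannot concentrate on rare events. They are dominated by a deterministic measure on the neurons.

**Lemma 3.** *Let $\alpha=(8L+2)^{-L}$. Each neuron $i$ has a nonnegative vector $\pi_i$ of total mass at most $1$, supported on the layers below $\ell(i)$, such that*
$$\mathbb E\sum_jM_{ij}^2U_j\le C\Big(\sum_j\pi_{ij}\,\mathbb EU_j\Big)^{\alpha}\tag{7}$$
*for all random variables $U_j\in[0,1]$, however they depend on $x$.*

*Proof.* We prove the claim for the sum over layers $\ge\ell$, by downward induction from $\ell=\ell(i)$. There the sum is zero, and we take the zero vector and exponent $1$.

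Suppose the claim holds for layers $>\ell$, with vector $\pi'$ and exponent $\alpha'$. Let $\hat M=M(D^{\emptyset,\eta})$. By (2),
$$\sum_{\ell(j)=\ell}(M_{ij}-\hat M_{ij})^2\le C\sum_{\ell(k)>\ell}M_{ik}^2\,\mathbf 1\{|h_k|\le\eta\}.$$
By the induction hypothesis and (R2), the right side has expectation at most $C\eta^{\alpha'}$.

On layer $\ell$, set $\pi^\eta_j=\|\hat M_{ij}\|_4^2/(C\eta^{-2L})$. This vector has mass at most $1$ by Lemma 2. With $u_j=\mathbb EU_j$, two applications of Cauchy–Schwarz give
$$\mathbb E\sum_{\ell(j)=\ell}\hat M_{ij}^2U_j\le\sum_{\ell(j)=\ell}\|\hat M_{ij}\|_4^2\,u_j^{1/2}\le C\eta^{-2L}(\pi^\eta\cdot u)^{1/2}.$$
Let $\pi''=\sum_\eta\eta\,\pi^\eta$, summed over $\eta\in\{\frac12,\frac14,\dots\}$, and let $y=\pi''\cdot u\le1$. For every such $\eta$,
$$\mathbb E\sum_{\ell(j)=\ell}M_{ij}^2U_j\le C\eta^{\alpha'}+C\eta^{-2L-1/2}y^{1/2}.$$
Choose $\eta$ within a factor $2$ of $y^{1/(8L+2)}$, or let $\eta\to0$ if $y=0$. The right side is then at most $Cy^{\alpha'/(8L+2)}$. The vector $(\pi'+\pi'')/2$ and the exponent $\alpha'/(8L+2)$ complete the induction. ∎

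### 3.2 Gaussian coupling

A function whose gradient varies slowly in every direction is nearly Gaussian, which is the idea of Chatterjee's second-order Poincaré inequality [18]. We need a coupling rather than a distance, so we use a martingale embedding as in Eldan, Mikulincer and Zhai [19]. For a matrix-valued function $H$, put $\Lambda_H=\sup_{\|v\|=1}\|\partial_vH\|_F$.

**Lemma 4.** *Let $H:\mathbb R^d\to\mathbb R^{k\times d}$ be Lipschitz, with $k\le d$ and rows of norm at most $C$. Let $X_t$ be a Brownian motion in $\mathbb R^d$, and suppose $\mathbb E\Lambda_H(X_1)^2\le\theta^2$ with $0<\theta\le1$. Put*
$$H_t=\mathbb E_tH(X_1),\qquad\Gamma_t=\mathbb E[H_tH_t^\top]+\theta I.$$
*There is a measurable function $\tilde H_t$ of $(t,X_t)$ such that $\tilde H_t\tilde H_t^\top=\Gamma_t$ and $\mathbb E\|\tilde H_t-H_t\|^2\le Ck\theta$ for $t\in[0,1]$. Moreover, every random row vector $u$ with $\|u\|\le C$ satisfies*
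$$\mathbb E\big\|\mathbb E_t[uH(X_1)]-\mathbb E_t[u]\,\tilde H_t\big\|^2\le Ck\theta.\tag{8}$$

*Proof.* As a function of $X_t$, each entry of $H_tH_t^\top$ has gradient of norm at most $C\,\mathbb E_t\Lambda_H$. By (3), its variance is at most $C\theta^2$. Hence $\mathbb E\|H_tH_t^\top-\Gamma_t\|\le Ck\theta$.

Take a measurable polar decomposition $H_t=(H_tH_t^\top)^{1/2}O_t$ with $O_tO_t^\top=I_k$, and set $\tilde H_t=\Gamma_t^{1/2}O_t$. Positive semidefinite matrices satisfy $\|P^{1/2}-P'^{1/2}\|^2\le\|P-P'\|$, which gives the first bound.

For a unit vector $v$, conditional Cauchy–Schwarz and (3) give
$$\big|\mathbb E_t[u(H(X_1)-H_t)v]\big|^2\le C\sum_{i=1}^k\mathrm{Var}\big((H(X_1)v)_i\mid X_t\big)\le Ck\,\mathbb E_t\Lambda_H^2 .$$
Take the supremum over a countable dense set of $v$, then expectations, and combine with the first bound. ∎

### 3.3 The core on a given set of neurons

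Fix a set $S$ of $k$ neurons containing the outputs, and a precision $\kappa\in(0,1)$. Let $\theta=\kappa^2/(pk)$. From now on, hats refer to the gates $\hat D=D^{T,\kappa}$, with $T$ chosen as follows.

*The set $T$.* We build $T$ from the top layer down, using a threshold $\tau>0$. Once $T$ is known above layer $\ell$, the entries $\hat M_{ij}$ are determined for $j$ in layer $\ell$. We put $j$ in $T$ if $j\in S$, or if some $i\in S$ has $\pi_{ij}>\kappa$ or $\|\hat M_{ij}\|_4^2>\tau$. By Lemma 2,
$$|T|\le k\big(1+\kappa^{-1}+C\kappa^{-2L}/\tau\big),$$
and for $i\in S$,
$$\mathbb E\max_{j\notin T}\hat M_{ij}^2\le\Big(\sum_{j\notin T}\|\hat M_{ij}\|_4^4\Big)^{1/2}\le C\tau^{1/2}\kappa^{-L}.$$

Let $Y=\hat R_S$. By (6), $\|\partial_vY_i\|\le C\kappa^{-1}\max_{j\notin T}|\hat M_{ij}|$ for unit $v$. Thus $\mathbb E\Lambda_Y^2\le Ck\tau^{1/2}\kappa^{-L-2}$. Taking $\tau=(\kappa/(Cpk))^{2L+12}$ gives
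$$pB^2\,\mathbb E\Lambda_Y^2\le\theta^2,\qquad|T|\le(Cpk/\kappa)^a.\tag{9}$$
We denote the resulting set by $T(S)$.

*The weights.* Let $\hat Q=YV$ and $\hat A=\hat M_{SS}$, which consists of the columns of $YW$ indexed by $S$. Define $A=\mathbb E\hat A$. In words, $A_{ij}$ is the mean sensitivity of neuron $i$ to neuron $j$ along paths whose interior avoids $T$.

Apply Lemma 4 to $H=\hat Q$ at $t=1$, and let $\Gamma=\Gamma_1$ and $Q=\tilde H_1$. Applying also (3) to each entry of $\hat A$, we get
$$\mathbb E\|\hat A-A\|^2+\mathbb E\|\hat Q-Q\|^2\le C\kappa^2.\tag{10}$$

*The noise.* Write $x^c=P_cX_1$, where $X_t$ is a Brownian motion in $\mathbb R^{pn}$ and $P_cP_c^\top=I_n$. Let $H(w)$ stack the $p$ matrices $\hat Q(P_cw)P_c$. By (9), Lemma 4 applies with $pk$ rows, and the right side of (8) is at most $C\kappa^2$. Let $G^1,\dots,G^p$ be the blocks of the Gaussian vector $\int_0^1\tilde H_t\,dX_t$.

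Block $c$ of $H_t$ is $q_t(P_cX_t)P_c$, where $q_t(w)=\mathbb E\hat Q(w+\sqrt{1-t}\,x)$. For $c\neq c'$, block $(c,c')$ of $\Gamma_t$ therefore depends only on $P_cP_{c'}^\top=\mathrm{Cov}(x^c,x^{c'})$. Likewise, all the $G^c$ have the same covariance $\Sigma\succeq\theta I$, whatever the joint law of the inputs. The norms of $A$, $\Sigma$ and $\Gamma$ are at most $C$.

Finally, set $g^c=\mu+G^c$, choosing $\mu$ layer by layer so that
$$\mathbb E\tilde h_i(g^c)=\mathbb Eh_i\qquad(i\in S).\tag{11}$$

We now compare the two networks. Fix $c$ and drop the superscript. Write $\tilde h=\tilde h(g)$, let $\tilde Z=\mathrm{diag}(\tilde z)$ be its gate matrix, and put $\tilde R=(I-A\tilde Z)^{-1}$ and $\tilde M=\tilde RA$. These have norm at most $C$, and $\tilde R=\nabla\tilde h(g)$ almost surely.

For $\omega=(\Delta,\delta)$ with $\|\Delta\|,\|\delta\|\le r$, let $h^\omega$ be the perturbed pre-activations and let $\tilde h^\omega=\tilde h(g+Q\Delta+\delta)$. For $i\in S$, define the error
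$$F_i=\sup_\omega|h_i^\omega-\tilde h_i^\omega|+\|\nabla h_i-\tilde R_iQ\|.$$
Define $v\in[0,1]^N$ by
$$v_j=\mathbb E\min(1,F_j)\ \text{ on }S,\qquad v_j=1\ \text{ on }T\setminus S,\qquad v_j=0\ \text{ off }T.$$

**Proposition 1.** *Let $\beta=\alpha/10$. Every $i\in S$ satisfies $\mathbb EF_i\le Cr^2(\pi_i\cdot v+\kappa)^\beta$.*

*Proof.* Write $y=\pi_i\cdot v+\kappa\le2$.

*Step 1: derivatives.* Extend $\tilde Z$ by zero outside $S$, and let $D'=\hat D+\tilde Z$. This is a gate matrix because $\hat D$ vanishes on $S$. By (2), $R(D')=\hat R+\hat M\tilde ZR(D')$. Taking the rows in $S$ gives
$$R(D')_S=(I-\hat A\tilde Z)^{-1}Y.$$
Again by (2), $R-R(D')=M(Z-D')R(D')$. With $U_j=(z_j-D'_{jj})^2$, it follows that
$$\|R_i-\tilde R_iY\|\le C\mathcal E,\qquad\mathcal E:=\Big(\sum_jM_{ij}^2U_j\Big)^{1/2}+\|\hat A-A\|+\|\hat Q-Q\|.$$
Since $\hat R=I+\hat M\hat D$, the columns of $Y$ indexed by $S$ form the identity. Multiplying on the right by $V$, by $I$ and by $W$, and keeping the columns in $S$ in the last two cases, we obtain
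$$\|\nabla h_i-\tilde R_i\hat Q\|+\|\nabla h_i-\tilde R_iQ\|+\|R_{iS}-\tilde R_i\|+\|M_{iS}-\tilde M_i\|\le C\mathcal E.\tag{12}$$

We bound $\mathbb EU_j$ for hidden $j$ in three cases.

- Off $T$, (R2) gives $\mathbb EU_j\le\rho\kappa$.
- On $T\setminus S$, we have $\mathbb EU_j\le1=v_j$.
- On $S$, the event $z_j\ne\tilde z_j$ implies $|h_j|\le F_j$. Hence $\mathbb EU_j\le\rho t+v_j/t$ for all $t\in(0,1]$, and so $\mathbb EU_j\le Cv_j^{1/2}$.

Therefore $\sum_j\pi_{ij}\mathbb EU_j\le Cy^{1/2}$. By (7) and (10), $\mathbb E\mathcal E^2\le Cy^{\alpha/2}$.

*Step 2: values.* Let $u$ be the row vector equal to $\tilde R_i$ in block $c$ and zero elsewhere, so that $uH(X_1)=\tilde R_i\hat QP_c$. Apply (4) to both $h_i$ and $\tilde h_i$. The means cancel by (11), leaving
$$h_i-\tilde h_i=\int_0^1\Big(\mathbb E_t[\nabla h_i]P_c-\mathbb E_t[u]\,\tilde H_t\Big)dX_t .$$
The Itô isometry, (8) and (12) give
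$$\mathbb E(h_i-\tilde h_i)^2\le2\,\mathbb E\|\nabla h_i-\tilde R_i\hat Q\|^2+C\kappa^2\le Cy^{\alpha/2}.$$

*Step 3: perturbations.* Let $d=h^\omega-h$ and $\tilde d=\tilde h^\omega-\tilde h$. Both have norm at most $Cr$. Define the linearization errors
$$e_j=\mathrm{relu}(h_j^\omega)-z_jh_j^\omega,\qquad\tilde e_j=\mathrm{relu}(\tilde h_j^\omega)-\tilde z_j\tilde h_j^\omega,$$
with $\tilde e_j=0$ off $S$. Then $0\le e_j\le(|d_j|-|h_j|)_+$, and similarly for $\tilde e_j$. The two network equations give exactly
$$d=R(V\Delta+\delta)+Me,\qquad\tilde d=\tilde R(Q\Delta+\delta)+\tilde M\tilde e.$$
Subtracting and using (12),
$$|h_i^\omega-\tilde h_i^\omega|\le|h_i-\tilde h_i|+Cr\mathcal E+\sum_j|M_{ij}|\,|e_j-\tilde e_j|.\tag{13}$$

Let $t=(y/2)^{1/5}\le1$. Call a hidden neuron $j$ *bad* if at least one of the following holds, and *good* otherwise:

- $|h_j|\le2t$;
- $j\in S$ and $F_j>t^2$;
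- $j\in T\setminus S$;
- $j\notin T$ and $|M_{ij}|>t^2$.

This classification does not depend on $\omega$.

A good neuron has $|h_j|>2t$. If it lies in $S$, it also has $|\tilde h_j|>t$ and $\tilde z_j=z_j$. Hence at most $Cr^2/t^2$ good neurons have $e_j\ne0$ or $\tilde e_j\ne0$. Those in $S$ satisfy $|e_j-\tilde e_j|\le F_j\le t^2$, so by Cauchy–Schwarz they contribute at most $Crt$ to the sum in (13). Those outside $S$ satisfy $|M_{ij}|\le t^2$, so they contribute at most $t^2(Cr/t)\|e\|\le Cr^2t$.

The bad neurons contribute at most $Cr\big(\sum_{j\text{ bad}}M_{ij}^2\big)^{1/2}$. Off $T$ we have $\pi_{ij}\le\kappa$, and at most $C/t^4$ entries of $M_i$ exceed $t^2$ in absolute value. Therefore
$$\sum_j\pi_{ij}P(j\text{ bad})\le2\rho t+\frac{\pi_i\cdot v}{t^2}+\frac{C\kappa}{t^4}\le Cy^{1/5}.$$
By (7), $\mathbb E\sum_{j\text{ bad}}M_{ij}^2\le Cy^{\alpha/5}$. Take the supremum over $\omega$ in (13), then expectations, and add the gradient bound from (12). This gives $\mathbb EF_i\le Cr^2y^{\alpha/10}$. ∎

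### 3.4 Choosing the neurons

The vectors $\pi_i$ do not depend on $S$. We can therefore find a gap in the influences by the pigeonhole principle, as in the strong regularity lemma for graphs [20].

*Proof of Theorem 1.* Let $\nu_0$ be the uniform distribution on the outputs, and put $\nu_{s+1}=\sum_i\nu_s(i)\,\pi_i$. Each $\nu_s$ has mass at most $1$ and is supported on layers $\le L-s$, so $\nu_L=0$. The measure $\nu=\nu_1+\dots+\nu_{L-1}$ has mass at most $L$.

Let $S_0$ be the set of outputs, and let $S_{q+1}=T(S_q)$. The sets $S_{q+1}\setminus S_q$ are disjoint, so some $q\le L/\kappa$ satisfies $\nu(S_{q+1}\setminus S_q)\le\kappa$. We take the core of Section 3.3 on $S=S_q$.

Put $y_s=\nu_s\cdot v+\kappa$, so that $y_L=\kappa$. For $1\le s<L$, Proposition 1 and Jensen's inequality give
$$y_s\le2\kappa+Cr^2\sum_{i\in S}\nu_s(i)(\pi_i\cdot v+\kappa)^\beta\le Cr^2y_{s+1}^\beta .$$
Since $\beta\le\frac12$, iteration gives $y_1\le(Cr^2)^2\kappa^{\beta^{L-1}}$. The left side of (5) is at most
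$$\sum_{i\in S_0}\mathbb EF_i\le Cmr^2y_1^\beta\le Cmr^4\kappa^{\beta^L}.$$
This is at most $\varepsilon$ for $\kappa=\big(\varepsilon/(Cmr^4)\big)^{\beta^{-L}}$.

By (9), the numbers $N_q=Cp|S_q|/\kappa$ satisfy $N_{q+1}\le N_q^{a+1}$. Hence
$$|S|\le(Cpm/\kappa)^{(a+1)^{L/\kappa}},$$
which is at most $K$ after increasing $C$ and $a$. ∎

## 4 Distributions in Bounded Dimension

We now apply the orthant formulas of [1] to the core. Distances between laws are 1-Wasserstein distances. If the input is a Gaussian mixture and the network is regular for each component, the statements below hold for the corresponding mixture of cores.

For a pattern $\zeta$ on the hidden neurons of $S$, extended by zero on the outputs, let $R_\zeta=(I-A\,\mathrm{diag}(\zeta))^{-1}$ and let $E_\zeta$ consist of its output rows. Let $\mathcal O(\zeta)$ be the set of vectors in $\mathbb R^S$ whose hidden coordinates have sign pattern $\zeta$. By induction over the layers, the core has pattern $\zeta$ exactly when $R_\zeta g\in\mathcal O(\zeta)$, and then $\tilde h=R_\zeta g$. Write $\gamma_\zeta=\mathcal N(R_\zeta\mu,R_\zeta\Sigma R_\zeta^\top)$, which is always non-degenerate.

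### 4.1 Function distribution

**Corollary 1.** *The law of the vector of singular values of $\nabla f(x)$ is within $\varepsilon$ of a law with at most $2^K$ atoms. The atom indexed by $\zeta$ is the vector of singular values of $E_\zeta\Gamma^{1/2}$, and its probability is $\gamma_\zeta(\mathcal O(\zeta))$.*

*Proof.* On pattern $\zeta$ we have $\nabla\varphi(g)Q=E_\zeta Q$. Since $QQ^\top=\Gamma$, this matrix has the same singular values as $E_\zeta\Gamma^{1/2}$. Singular values are 1-Lipschitz in the Frobenius norm, so (5) applies. ∎

The small support sought in [1] therefore exists for the Jacobian, provided we allow an error $\varepsilon$ and identify Jacobians that differ by a rotation of the input.

### 4.2 Output distribution

**Corollary 2.** *The law of $f(x)$ is within $\varepsilon$ of the law with distribution function*
$$t\mapsto\sum_\zeta\gamma_\zeta\big(\{u\in\mathcal O(\zeta):u_i\le t_i\text{ for all outputs }i\}\big),$$
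*a sum of at most $2^K$ orthant probabilities of dimension at most $K$.*

*Proof.* This is the distribution function of $\varphi(g)$. Take $\Delta=0$ and $\delta=0$ in (5). ∎

Only individually influential neurons can make the output of a regular network far from Gaussian. In their absence the bounds are polynomial.

**Corollary 3.** *Let $\iota=\max\mathbb EM_{ij}^2$, the maximum being over outputs $i$ and hidden neurons $j$. If $\iota\le(\varepsilon/(Cpmr))^a$, then Theorem 1 holds with no hidden neurons in the core, so that $\varphi(g)=g$.*

*Proof.* Let $S$ be the set of outputs. In the proof of Proposition 1, the neurons of $T\setminus S$ enter only through $\sum_jM_{ij}^2U_j$ and $\sum_{j\text{ bad}}M_{ij}^2$. Bound their expected contribution to each sum by $|T|\iota$, and apply (7) to the remaining hidden neurons, on which $v$ vanishes. This gives
$$\mathbb EF_i\le Cr^2\kappa^\beta+Cr(|T|\iota)^{1/2}.$$
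Take $\kappa=(\varepsilon/(Cmr^2))^{1/\beta}$ and use (9). ∎

### 4.3 Robustness and fairness

**Corollary 4.** *Let $\psi:\mathbb R^m\to\mathbb R$ be a 1-Lipschitz loss. The law of $\max_{\|\Delta\|\le r}\psi(f(x+\Delta))$ is within $\varepsilon$ of the law of*
$$\max_{u\in\mathbb R^S,\ \|u\|\le r}\psi\big(\varphi(g+\Gamma^{1/2}u)\big).$$
*If $p=2$ and $x'$ is obtained from $x$ by resampling any fixed set of coordinates, then the law of $(f(x),f(x'))$ is within $2\varepsilon$ of that of $(\varphi(g),\varphi(g'))$ for a jointly Gaussian pair $(g,g')$. The same core serves for every set of coordinates.*

*Proof.* Since $QQ^\top=\Gamma$, the matrices $Q$ and $\Gamma^{1/2}$ map balls of radius $r$ onto the same ellipsoid. Both claims then follow from (5). ∎

## 5 Necessity of the Hypotheses

Let $t_n=\sqrt{2\log n}$. For $n$ a power of two, let $O$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Define
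$$f_1(x)=\sum_j\mathrm{relu}(x_j-t_n),\qquad f_2(x)=\frac1{\sqrt n}\sum_j\big|\big(O\,\mathrm{relu}(x-t_n\mathbf 1)\big)_j\big|,\qquad f_3(x)=\frac1{\sqrt n}\sum_j|x_j|.$$
With $B=2$ and $\rho=1$, the network $f_1$ satisfies (R2), the network $f_2$ satisfies (R1), and $f_3$ is regular. Moreover, $\mathbb E\|\nabla f_1\|^2\to0$ and $f_2$ is 1-Lipschitz.

**Proposition 2.** *Let $r=1$. For $f_1$ and $f_2$, the left side of (5) is at least $1/4-o(1)$ for cores of any fixed size as $n\to\infty$. For regular networks, cores of size $\Omega(\varepsilon^{-2})$ can be necessary.*

*Proof.* Let $Q$ have rank at most $K$, and let $J$ be a set of at least $16K$ coordinates. The projection onto the row space of $Q$ has trace at most $K$. So for some $j\in J$, the projection $\Delta$ of the basis vector $\mathbf e_j$ onto $\ker Q$ satisfies $\|\Delta-\mathbf e_j\|\le1/4$. The core takes the same value at the perturbations $0$ and $\pm\Delta$.

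For $f_1$ and $f_2$, let $J=\{j:x_j>t_n-1/4\}$. By Gaussian tail estimates, with probability tending to one we have $\max_jx_j\le t_n$ and $|J|\ge16K$. Both functions then vanish at $x$. On the other hand,
$$f_1(x+\Delta)\ge\tfrac12,\qquad f_2(x+\Delta)\ge f_2(x+\mathbf e_j)-\tfrac14\ge\tfrac12.$$
The supremum in (5) is therefore at least $1/4$.

For $f_3$, let $J=\{j:|x_j|\le1/4\}$, which has at least $n/10$ elements with probability tending to one. If $K\le n/160$, convexity of each term gives
$$f_3(x+\Delta)+f_3(x-\Delta)-2f_3(x)\ge\frac{2(|\Delta_j|-|x_j|)}{\sqrt n}\ge\frac1{\sqrt n}.$$
The supremum in (5) is then at least $1/(4\sqrt n)$. Take $n$ to be a small multiple of $\varepsilon^{-2}$. ∎

## 6 Conclusion

Under a Gaussian input, a regular ReLU network of bounded depth behaves like a bounded number of its own neurons driven by Gaussian noise, whatever its width and however its weights were obtained. The exact formulas of [1], which can be evaluated only for small networks, thereby describe wide networks as well. Two questions remain open: whether cores of size polynomial in $1/\varepsilon$ always exist, and when their parameters can be computed without sampling.

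## Appendix A: Extension to Other Activations

In each case below, the core uses the same activation as the network.

For leaky ReLU with slope $\gamma\in[0,1]$, the gates take the values $\gamma$ and $1$. Replace $\chi$ by $\gamma+(1-\gamma)\chi$. The errors $e_j$ and $\tilde e_j$ are multiplied by $1-\gamma$, and the proof is otherwise unchanged.

Now let the activation $\sigma$ have a $B$-Lipschitz derivative with $|\sigma'|\le B$, as tanh, softplus and GELU do. Then Theorem 1 holds under (R1) alone. The proof changes in three places.

1. Put $z_j=\sigma'(h_j)$, allow gates in $[-B,B]$, and use $D^{T,\eta}=\mathrm{diag}(\mathbf 1\{j\notin T\}z_j)$ without smoothing. Since $|\lambda_j|\le B$, Lemma 2 holds with the bound $C$. Lemma 3 then follows from its Cauchy–Schwarz step alone.

2. In Step 1 of Proposition 1, take $U_j=(z_j-D'_{jj})^2/(4B^2)$. This vanishes off $T$ and is at most $\min(1,F_j)$ on $S$. Hence $\mathbb EU_j\le v_j$ for all $j$.

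3. In Step 3, take $e_j=\int_0^{d_j}\big(\sigma'(h_j+s)-\sigma'(h_j)\big)ds$, and define $\tilde e_j$ likewise. Then $|e_j|\le C\min(|d_j|,d_j^2)$, and $|e_j-\tilde e_j|\le CF_j(|d_j|+|\tilde d_j|)$ on $S$. Delete the clause $|h_j|\le2t$ from the definition of a bad neuron. The good neurons then contribute at most $Cr^2t^2$ to (13), and the bad neurons are bounded as before.

These were the only uses of (R2).
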